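# Equitable Sequential Selling with Exact Regret Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one divisible item to a minority and a majority group, and the minority must receive at least $\gamma$ times as much as the majority. Wang, Koçyiğit and Rujeerapaiboon (2025) gave a sealed-bid auction for this problem whose worst-case regret is within a factor $1.31$ of optimal when value supports are identical. We determine how far such guarantees can be improved when bidders are served one at a time.

In our main model, bidders arrive in unknown number and order, so equity must hold after every sale. Regret is measured against a fully informed seller under the same requirement. We find the minimax regret in closed form for every $\gamma$, every minority support $[0,A]$ and every majority support $[0,B]$. It is attained by two random posted prices, where selling a reserved share unlocks an open share. Approaching the minority first gives a mechanism for the original problem with approximation factor below $1.22$ when $B\le A$. For arbitrary supports the factor is below $1.62$, whereas the earlier one can exceed $3.7$.

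For identical supports, we also find the exact optimum of a seller who knows the bidders, fixes their order and needs equity only at the end. Even this seller cannot guarantee a factor $1.219$ across all equity levels and group sizes. Finally, for independent regular values and a given order with the minority first, sequential prices earn a fraction $(1+\gamma)/(2+3\gamma)$ of the optimal equitable revenue, and this fraction is tight.

## 1. Introduction

Set-aside programs promise a protected group a share of whatever is sold or procured (Athey et al. 2013). Wang et al. (2025) model this promise as a constraint that holds for every bid profile. They ask how little regret a seller can guarantee without a prior. Their auction collects all bids and then uses a weighted sum of the best minority bid and the best majority bid to decide how much to sell.

Many sellers must answer each bidder before seeing the next. Without equity, this costs nothing in worst-case regret. If values lie in $[0,1]$, one posted price with density $1/s$ on $[1/e,1]$ has regret $1/e$, and no truthful auction does better (Bergemann and Schlag 2008, Koçyiğit et al. 2024).

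With equity, a sale to the minority both earns revenue and permits a later sale to the majority. The seller must decide how much to discount the former before knowing whether the latter will be worth anything. We solve this problem exactly. Our results are the following.

- **Exact online regret.** For unknown arrivals, we prove a lower bound on the regret and construct a two-price mechanism that attains it. The result covers all equity levels and all upper bounds on the two groups' values (Theorems 1 and 2).
- **Better guarantees for the original problem.** Run with the minority first, the mechanism is feasible in the model of Wang et al. (2025). It lowers their factor for identical supports from $1.31$ to $1.22$, and it has factor $1.62$ for arbitrary supports (Corollary 1).
- **The limit of every fixed order.** For identical supports, we compute the optimal regret when the seller chooses the order and may make up an equity deficit later. Serving the majority first sometimes helps, but the worst-case factor remains above $1.219$ (Theorem 3).
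- **A tight stochastic counterpart.** For known independent regular distributions and a given minority-first order, we determine the fraction of the optimal equitable revenue that sequential selling can guarantee. It falls from $1/2$ to $1/3$ as $\gamma$ grows (Theorem 4).

Our exact values concern online and fixed-order mechanisms. We do not determine the optimum over all sealed-bid mechanisms, which can be strictly smaller (Proposition 2).

**Related Literature.** The closest work is Wang et al. (2025), from which we take the equity constraint and both objectives. Pai and Vohra (2012) and Fallah et al. (2024) impose group targets in expectation under a known prior, the latter over several rounds. A recent preprint (arXiv:2612.19576) compares the two orders of a set-aside and an open first-price auction in a Bayesian model with two objects. The complementarity created by equity resembles that in the robust public good problem of Zhang (2022), where reports are simultaneous.

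Our online model is a variant of one-way trading (El-Yaniv et al. 2001), which Wang et al. (2016) study under a regret objective. From that literature we borrow the use of increasing input sequences and the principle of selling just enough to protect a target guarantee. Zargari et al. (2025a,b) obtain optimal competitive ratios for online allocation when each group is owed a fixed minimum quantity. In our model, what the minority is owed depends on what the majority buys.

Theorem 4 extends the prophet inequality of Krengel and Sucheston (1978), through its connection to posted prices (Hajiaghayi et al. 2007, Chawla et al. 2010). Correa et al. (2021) prove prophet inequalities with group targets that hold in expectation. An ex-post target differs because it can force sales at negative virtual values.

**Organization.** Section 2 sets up the model. Section 3 treats regret, Section 4 treats expected revenue, and Section 5 evaluates the formulas. Proofs are collected in Appendix A.

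**Notation.** We write $z^+=\max\{z,0\}$ and $\log^+z=(\log z)^+$. Random variables carry a tilde where this helps, and $\mathbb I_{\mathcal E}$ is the indicator of $\mathcal E$. Throughout, $\gamma>0$ and
$$a=\frac{\gamma}{1+\gamma},\qquad b=\frac1{1+\gamma}.$$

## 2. Problem Formulation

We first recall the model of Wang et al. (2025). The bidders $\mathcal I=\{1,\dots,I\}$ are split into nonempty groups $\mathcal I^{\min}$ and $\mathcal I^{\rm maj}$, of sizes $I^{\min}$ and $I^{\rm maj}$. Bidder $i$ has a private value $v_i\in[0,\overline v_i]$. Let $A$ and $B$ be the largest $\overline v_i$ in the minority and in the majority.

A mechanism specifies allocations $q_i(\boldsymbol v)\ge0$ and payments $m_i(\boldsymbol v)$. For a randomized mechanism, these are expectations over the seller's lottery. The feasible set $\mathcal M$ is defined by the following constraints, for all $\boldsymbol v$, $i$ and $v_i'$:
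$$v_iq_i(\boldsymbol v)-m_i(\boldsymbol v)\ge v_iq_i(v_i',\boldsymbol v_{-i})-m_i(v_i',\boldsymbol v_{-i}),\tag{IC}$$
$$v_iq_i(\boldsymbol v)-m_i(\boldsymbol v)\ge0,\tag{IR}$$
$$\sum_{i\in\mathcal I}q_i(\boldsymbol v)\le1,\tag{AF}$$
$$\sum_{i\in\mathcal I^{\min}}q_i(\boldsymbol v)\ge\gamma\sum_{i\in\mathcal I^{\rm maj}}q_i(\boldsymbol v).\tag{Eq}$$
The optimal sealed-bid regret is
$$\mathrm{REG}^\star=\inf_{(\boldsymbol q,\boldsymbol m)\in\mathcal M}\ \sup_{\boldsymbol v}\ \Big\{a\max_{i\in\mathcal I^{\min}}v_i+b\max_{i\in\mathcal I}v_i-\sum_{i\in\mathcal I}m_i(\boldsymbol v)\Big\}.\tag{R-MDP}$$
Theorem 1 of Wang et al. (2025) states that $\mathrm{REG}^\star\ge\max\{A,bB\}/e$.

In the online problem, the seller knows only $\gamma$, $A$ and $B$. Bidders $1,2,\dots$ arrive with observable group labels, minority values in $[0,A]$ and majority values in $[0,B]$. An *online mechanism* determines $q_i$ and $m_i$ from the labels and bids of bidders $1,\dots,i$. It must satisfy the four constraints on every finite arrival sequence. Since any arrival may be the last, (Eq) holds after every sale.

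The hindsight revenue of an arrival sequence is
$$W(\boldsymbol v)=\max\{av_i+bv_j:\ i\in\mathcal I^{\min},\ j\ge i\},$$
with $W=0$ if no minority bidder arrives. We study
$$\mathrm{REG}^{\rm on}=\inf_{\text{online mechanisms}}\ \sup_{\text{sequences}}\ \Big\{W(\boldsymbol v)-\sum_im_i(\boldsymbol v)\Big\}.\tag{O-MDP}$$

**Remark 1 (The Benchmark).** The quantity $W$ is the best revenue of a seller who knows all values and respects (Eq) after every sale. To see this, match each unit sold to the majority with $\gamma$ unmatched units sold earlier to the minority. This writes the allocation as a nonnegative combination, of total weight at most one, of allocations that give $a$ to a minority bidder $i$ and $b$ to a bidder $j\ge i$.

When the minority arrives first, $W$ equals the benchmark in (R-MDP). Using the latter for all orders would force regret $bB$ on a majority value $B$ followed by a minority value $0$, however small $\gamma$ is. $\square$

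### Preliminaries

We use two standard facts about one bidder with values in $[0,V]$, all other bids being fixed.

**Lemma 1 (Myerson 1981).** *If $(q,m)$ satisfies (IC) and (IR), then $q$ is non-decreasing and $m(v)\le vq(v)-\int_0^vq$. Conversely, any non-decreasing $q\ge0$ satisfies (IC) and (IR) when $m$ is defined by equality.*

For $0<z\le V$, let $\mathbb G_{z,V}$ be the equal-revenue distribution on $[z,V]$, defined by $\mathbb P(\tilde v\ge t)=z/t$. It has an atom of size $z/V$ at $V$.

**Lemma 2.** *If $\tilde v\sim\mathbb G_{z,V}$ and $(q,m)$ satisfies (IC) and (IR), then*
$$\mathbb E[\tilde v]=z\big(1+\log(V/z)\big),\qquad\mathbb E[m(\tilde v)]\le z\big(q(V)-q(0)\big).$$

## 3. Worst-Case Regret Minimization

Let $H=\max\{A,B\}$ and $h=\min\{A,B\}$. Define
$$\tau=\max\Big\{\frac He,\Big(\frac{Hh^a}{e}\Big)^{1/(1+a)}\Big\},\quad\text{the solution of}\quad\log\frac H\tau+a\log^+\frac h\tau=1.\tag{1}$$
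Set
$$D=\tau\big(2a\min\{\tau,A\}+b\tau\big),\qquad\omega=\min\Big\{\sqrt{D/b},\ \max\{B,\tau\}\Big\},\qquad R=\frac{D}{2\omega}+\frac{b\omega}{2}.\tag{2}$$
We will show that $R$ is the optimal value of (O-MDP).

If $B\le A/e$, then $R=A/e$. If $A=B=1$, then $D=(1+a)e^{-2/(1+a)}$ and
$$R=\begin{cases}\sqrt{1-a^2}\;e^{-1/(1+a)}&\text{if }D\le b,\\[2pt](D+b)/2&\text{otherwise.}\end{cases}\tag{3}$$
The first case includes every $\gamma\le1$.

### 3.1. Lower Bound on the Optimal Regret

**Theorem 1 (Lower Bound).** *For all $\gamma,A,B>0$, we have $\mathrm{REG}^{\rm on}\ge R$. This holds even if the seller knows that exactly one minority bidder will arrive, followed by exactly one majority bidder.*

On these sequences the two benchmarks agree. The bound comes from three competing needs. The seller must collect enough from the first bidder in case the second has value zero. She must allocate enough to the first bidder to be allowed to serve the second. She must also keep enough of the item for the second.

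### 3.2. Proposed Mechanism and Its Regret

Divide the item into a *reserved share* $a$ and an *open share* $b$. Before any arrival, draw a pair of unit prices $(\tilde r,\tilde s)$.

1. Sell the reserved share, for $a\tilde r$, to the first minority bidder whose value is at least $\tilde r$.
2. Starting with that bidder, sell the open share, for $b\tilde s$, to the first bidder of either group whose value is at least $\tilde s$.

To specify the distribution of the prices, let
$$\rho(s)=\frac1{2a}\Big(\frac Ds-bs\Big)^+.$$
The distribution is the sum of two components, either of which is absent if its interval is empty.

- *Discounted pairs* $(r,s)=(\rho(s),s)$, for $s\in[\tau,B]$, have density $1/s$.
- *Equal pairs* $(r,s)=(s,s)$, for $s\in[\tau,A]$, have density $a/s$ where $s\le B$ and $1/s$ where $s>B$.

Among discounted pairs, the two prices move in opposite directions. A deep discount on the reserved share unlocks an open share with a high price. Let $(\hat{\boldsymbol q},\hat{\boldsymbol m})$ denote the expected allocations and payments.

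**Proposition 1.** *The two components have total mass one, and $\tilde r\le\min\{\tilde s,A\}$. For every draw, the rule satisfies (IC), (IR), (AF) and (Eq) on every arrival sequence. Hence $(\hat{\boldsymbol q},\hat{\boldsymbol m})$ is an online mechanism.*

In particular, whenever both groups buy under a draw, the minority pays the weakly lower unit price. This is the pricing protection observed by Wang et al. (2025), here holding draw by draw.

**Theorem 2 (Upper Bound).** *The regret of $(\hat{\boldsymbol q},\hat{\boldsymbol m})$ is at most $R$ on every arrival sequence. Consequently, $\mathrm{REG}^{\rm on}=R$ for all $\gamma,A,B>0$.*

**Remark 2 (Observed Values).** The optimal online regret remains $R$ if the seller observes each value on arrival and collects $v_iq_i$. Given such a policy and a pair $(x,y)$, present minority values $0,\varepsilon,2\varepsilon,\dots$ up to $x$, followed by majority values $0,\varepsilon,2\varepsilon,\dots$ up to $y$. The group totals define a feasible two-bidder mechanism, in which each bidder buys all slices priced at or below her value. Its regret exceeds that of the policy by at most $\varepsilon$, so Theorem 1 applies. $\square$

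### 3.3. Approximation Ratio and Its Tightness

Approaching the minority first turns $(\hat{\boldsymbol q},\hat{\boldsymbol m})$ into a member of $\mathcal M$ with regret at most $R$ in (R-MDP). To compare $R$ with $\mathrm{REG}^\star$, we use two further bounds. Let $\overline\ell=aA+b\max\{A,B\}$.

**Proposition 2.** *(i) For all supports, $\mathrm{REG}^\star\ge4\overline\ell/(5e)$. (ii) If all supports are $[0,1]$, then $\mathrm{REG}^\star\le1/e+a/I^{\min}$.*

**Corollary 1 (Approximation Factor).** *Let $\lambda^\star=\sqrt{2\sqrt2-2}\;e^{1-1/\sqrt2}=1.2199\ldots$*

*(i) If $B\le A$, then $R\le\lambda^\star\,\mathrm{REG}^\star$ for every $\gamma$.*

*(ii) For all supports and every $\gamma$, $R\le\dfrac{5e}{4\sqrt{2e-1}}\,\mathrm{REG}^\star<1.62\,\mathrm{REG}^\star$.*

*(iii) For identical supports and $\gamma=1/\sqrt2$, the ratio $R/\mathrm{REG}^\star$ tends to $\lambda^\star$ as $I^{\min}\to\infty$.*

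For comparison, take $A=1$ and $B=1+\gamma$ in Corollary 1 of Wang et al. (2025), and let $\gamma\to\infty$. Their constants satisfy $\overline\ell\to2$, $\beta^\star\to\frac12$ and $\theta^\star\to\frac12\log2$. Their factor therefore tends to $2e\log2\approx3.77$.

### 3.4. Choosing the Order

A seller who knows the bidders could sell to the majority first and restore equity afterwards. Call a mechanism in $\mathcal M$ *sequential* in a fixed order if each bidder's allocation and payment depend only on her own bid and earlier bids. Here (Eq) is required only for the final allocation, and regret is measured as in (R-MDP).

If $a\log(1/b)<1$, let $t_0>1$ be the unique solution of $t-b\log t=2+a\log b$. Define
$$R'=\begin{cases}b(a+t_0)e^{1-t_0}&\text{if }a\log(1/b)<1,\\[2pt]b+ae^{-1/a}&\text{otherwise.}\end{cases}$$

**Theorem 3 (Best Fixed Order).** *Suppose that all supports are $[0,1]$, and let $R$ be given by (3). For all $\gamma>0$ and $I^{\min},I^{\rm maj}\ge1$, the following hold.*

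*(i) If the last bidder belongs to the majority, every sequential mechanism has worst-case regret at least $R$. This is attained when the minority is served first.*

*(ii) If the last bidder belongs to the minority, every sequential mechanism has worst-case regret at least $R'$. This is attained when the majority is served first.*

*The optimal regret over all fixed orders is therefore $\min\{R,R'\}$.*

At $a=0.43$, the formulas give $eR=1.2195\ldots$ and $eR'=1.2194\ldots$. By Proposition 2(ii), no fixed-order mechanism is then within a factor $1.219$ of $\mathrm{REG}^\star$ once $I^{\min}$ is large. Choosing the order thus improves the uniform constant $\lambda^\star$ by less than $0.001$.

## 4. Expected Revenue Maximization

Now suppose that the bidders and their distributions are known. They are served in a given order, in which bidders $1,\dots,n$ form the minority and bidders $n+1,\dots,I$ form the majority.

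**Assumption 1 (Independence and Regularity).** *Values are independent. Each $\tilde v_i$ has distribution function $F_i$ and a strictly positive density $f_i$ on $[0,\overline v_i]$. The virtual value $\psi_i(v)=v-(1-F_i(v))/f_i(v)$ is non-decreasing.*

Write $\tilde\psi_i=\psi_i(\tilde v_i)$, and note that $\mathbb E[\tilde\psi_i]=0$. Expected revenue is at most $\mathbb E[\sum_i\tilde\psi_iq_i]$, with equality for the payments in Lemma 1 (Myerson 1981). Let $X=\max_{i\le n}\tilde\psi_i$ and $Y=\max_{j>n}\tilde\psi_j$. By Theorem 3 of Wang et al. (2025), the optimal expected revenue over $\mathcal M$ is
$$\mathrm{REV}^\star=\mathbb E\big[\max\{0,\ X,\ aX+bY\}\big].\tag{4}$$

Set $U_{I+1}=L_{n+1}=0$, and define backwards
$$U_j=\mathbb E\big[\max\{\tilde\psi_j,U_{j+1}\}\big]\qquad(j\le I),$$
$$Z_i=a\tilde\psi_i+b\max\{\tilde\psi_i,U_{i+1}\},\qquad L_i=\mathbb E\big[\max\{Z_i,L_{i+1}\}\big]\qquad(i\le n).$$
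Sell the reserved share to the first minority bidder $i$ with $Z_i\ge L_{i+1}$. Then sell the open share to the first bidder $j\ge i$ with $\tilde\psi_j\ge U_{j+1}$. By regularity, these conditions are thresholds on values, which serve as bidder-specific posted prices.

**Theorem 4 (Tight Revenue Guarantee).** *Fix $\gamma>0$.*

*(i) Under Assumption 1, this sequential mechanism belongs to $\mathcal M$ and earns at least*
$$\frac{\mathrm{REV}^\star}{2+a}=\frac{1+\gamma}{2+3\gamma}\,\mathrm{REV}^\star.$$

*(ii) For every $c>1/(2+a)$, there is an instance satisfying Assumption 1, with two minority bidders followed by two majority bidders, in which every mechanism that is sequential in this order earns less than $c\,\mathrm{REV}^\star$.*

## 5. Numerical Illustration

Table 1 evaluates the guarantees when all supports are $[0,1]$. The first two rows correspond to the 15 percent procurement target and to the equity level used in the experiments of Wang et al. (2025).

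**Table 1.** Regret guarantees divided by $1/e$, rounded to two decimals.

| Reserved share $a$ | Sealed-bid bound of Wang et al. | Online or minority first, $eR$ | Majority first, $eR'$ |
|---|---|---|---|
| 0.15 | 1.14 | 1.13 | 1.07 |
| 0.20 | 1.18 | 1.16 | 1.10 |
| 0.43 | 1.30 | 1.22 | 1.22 |
| 0.50 | 1.30 | 1.21 | 1.25 |
| 0.75 | 1.15 | 1.10 | 1.22 |

The online guarantee is below the earlier sealed-bid guarantee in every row. A seller who controls the order should start with the majority at the two smaller shares and with the minority at the two larger ones.

## Appendix A. Proofs

**Proof of Lemma 2.** The mean follows by integrating the tail. Let $k(v)=q(v)-q(0)\ge0$. Lemma 1 gives $m(v)\le vk(v)-\int_0^vk$. Moreover,
$$\mathbb E[\tilde vk(\tilde v)]=zk(V)+\int_z^V\frac{zk(t)}t\,dt,\qquad\mathbb E\Big[\int_0^{\tilde v}k\Big]\ge\int_z^V\frac{zk(t)}t\,dt.$$
Subtracting proves the claim. $\square$

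**Proof of Proposition 1.** Since $\tau<H$, equation (1) shows that the total mass is
$$\log^+\frac B\tau+a\log^+\frac h\tau+\log^+\frac A{\max\{B,\tau\}}=\log\frac H\tau+a\log^+\frac h\tau=1.$$
The function $\rho$ is continuous and non-increasing, with $\rho(\tau)=\min\{\tau,A\}$. Hence $\tilde r\le\min\{\tilde s,A\}$.

Fix a draw. The offers that a bidder faces depend only on earlier bidders. Since $r\le s$, a minority bidder who wants the open share also wants the reserved share. Truthful bidding therefore buys exactly the available shares priced at or below her value, which gives (IC) and (IR).

Each share is sold at most once, and the majority receives $b$ only after the minority has received $a=\gamma b$. This gives (AF) and (Eq). All four constraints survive averaging over draws. $\square$

The next lemma supports both Theorems 1 and 2. For $x\in[0,A]$ and $y\ge x$, define
$$M(x,y)=\mathbb E\big[a\tilde r\,\mathbb I_{\{\tilde r\le x\}}+b\tilde s\,\mathbb I_{\{\tilde r\le x,\ \tilde s\le y\}}\big],$$
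$$\hat q(x)=a\,\mathbb P(\tilde r\le x)+b\,\mathbb P(\tilde s\le x),\qquad\hat w(x)=\frac{R+M(x,x)-ax}{b}.$$
A minority bidder who arrives first with value $x$ receives $\hat q(x)$ and pays $M(x,x)=x\hat q(x)-\int_0^x\hat q$.

**Lemma 3.**

*(a) If $y=x$ or $x\le y\le B$, then $M(x,y)\ge ax+by-R$.*

*(b) If $\hat q(x)>0$, then $\hat w(x)=x$ or $\hat w(x)=Be^{-\hat q(x)/a}$.*

*(c) If $A\ge B$, then $\hat q(A)=1$. If $A<B$, then $\hat q(A)\ge a$ and $A\le\hat w(A)=Be^{-(1-\hat q(A))/b}$.*

**Proof.** We prove (a) and (b) in three cases.

*Case 1 ($\tau\ge B$).* Here $\tau=A/e=R$, and only equal pairs occur. Thus $M(x,y)=(x-R)^+$ and $\hat q(x)=\log^+(x/R)$. Part (b) follows, as does (a) for $y=x$. If $x\le y\le B$, the right-hand side in (a) is nonpositive.

In the remaining cases $\tau<B$, so $\tau\le\omega\le B$ and $\rho$ vanishes on $(\omega,B]$. For $\sigma\in[\tau,\omega]$,
$$a\int_\sigma^B\frac{\rho(s)}s\,ds=\int_\sigma^\omega\Big(\frac D{2s^2}-\frac b2\Big)ds=\frac D{2\sigma}+\frac{b\sigma}2-R=a\rho(\sigma)+b\sigma-R.\tag{5}$$

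*Case 2 ($\tau<B$ and $x\le\tau$).* Let $\sigma$ be the smallest $s\in[\tau,B]$ with $\rho(s)\le x$, and let $\sigma=B$ if there is none. Then $\sigma\le\omega$. Since $\rho(\tau)\ge x$, continuity gives $\rho(\sigma)\ge x$, with equality if $\sigma<B$.

Up to a null set, the draws with $r\le x$ are the discounted pairs with $s\in[\sigma,B]$. Both alternatives in (a) give $y\le B$ here. By (5),
$$M(x,y)=a\rho(\sigma)+b\sigma-R+b(y-\sigma)^+\ge ax+by-R.$$
Also $\hat q(x)=a\log(B/\sigma)$. If this is positive, then $\rho(\sigma)=x$, and hence $\hat w(x)=\sigma=Be^{-\hat q(x)/a}$.

*Case 3 ($\tau<B$ and $\tau<x$).* Now $\rho(\tau)=\tau$, and every discounted pair has $r\le x$. By (5), these pairs contribute $\tau-R+b(\min\{y,B\}-\tau)$. The equal pairs contribute $a(x-\tau)+b(x-B)^+$. Under either alternative in (a), we have $\min\{y,B\}+(x-B)^+=y$. Hence $M(x,y)=ax+by-R$, and $\hat w(x)=x$.

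For (c), recall that $\tilde r\le A$, so $\hat q(A)=1-b\,\mathbb P(\tilde s>A)$. This probability is zero if $A\ge B$. If $A<B$, it equals $\log(B/\max\{A,\tau\})$, while Cases 2 and 3 give $\hat w(A)=\max\{A,\tau\}$. $\square$

**Proof of Theorem 1.** Consider a minority value $x$ followed by a majority value $y$. Suppose that a mechanism has regret at most $R-\varepsilon$ on all such sequences, with $\varepsilon>0$. Let $q(x)$ be the first bidder's allocation, and put
$$w(x)=\frac1b\Big(R-\varepsilon+xq(x)-\int_0^xq-ax\Big).$$

*Step 1: three necessary inequalities.* Taking $y=0$ and using Lemma 1 gives $w(x)\ge x$.

By (Eq) and (AF), the second bidder receives at most $bp$, where
$$p=\min\{q(x)/a,\ (1-q(x))/b\}.$$
Draw $\tilde y\sim\mathbb G_{z,B}$ with $z=Be^{-p}$. By Lemma 2, $\mathbb E[b\tilde y]=bz(1+p)$, and her expected payment is at most $bzp$. Since $W\ge ax+b\tilde y$, averaging the regret bound gives $w(x)\ge z$. Altogether,
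$$w(x)\ge\max\big\{x,\ Be^{-q(x)/a},\ Be^{-(1-q(x))/b}\big\}.\tag{6}$$

*Step 2: comparison with $\hat q$.* Let $\Delta(x)=\int_0^x(q-\hat q)$. The definitions give
$$b\big(w(x)-\hat w(x)\big)=x\big(q(x)-\hat q(x)\big)-\Delta(x)-\varepsilon.\tag{7}$$
Suppose that $\Delta(x)>-\varepsilon$ and $\hat q(x)>0$. If $q(x)\le\hat q(x)$, then (7) and Lemma 3(b) yield
$$w(x)<\hat w(x)\le\max\{x,Be^{-q(x)/a}\},$$
contrary to (6). So $q(x)>\hat q(x)$. Where $\hat q(x)=0$, we trivially have $q(x)\ge\hat q(x)$.

Thus $\Delta$ is non-decreasing for as long as it exceeds $-\varepsilon$. It is continuous and starts at zero, so $\Delta\ge0$ on $[0,A]$. Since $\hat q(A)>0$, it follows that $q(A)>\hat q(A)$.

*Step 3: contradiction at $x=A$.* If $A\ge B$, Lemma 3(c) gives $q(A)>1$, which is impossible. If $A<B$, set $t=(q(A)-\hat q(A))/b>0$. Then (7) and Lemma 3(c) give
$$w(A)<\hat w(A)+At\le\hat w(A)e^t=Be^{-(1-q(A))/b},$$
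again contrary to (6). $\square$

**Proof of Theorem 2.** If no minority bidder arrives, the regret is zero. Otherwise choose $i\le j$ attaining $W$, and write $x=v_i$ and $y=v_j$. We may assume that either $j=i$, or $j$ is a majority bidder with $x\le y\le B$. Indeed, any other pair is weakly dominated by giving the whole item to one minority bidder.

If $\tilde r\le x$, the reserved share is sold by time $i$. If also $\tilde s\le y$, the open share is sold by time $j$. The prices do not depend on who buys. Expected revenue is therefore at least $M(x,y)$, which is at least $W-R$ by Lemma 3(a). $\square$

**Proof of Proposition 2.** *(i)* If $B\le A$, then $\overline\ell=A$, and the bound $\mathrm{REG}^\star\ge A/e$ suffices.

Let $B>A$. Put $\kappa=1-1/e$, $t=\kappa b/a$ and $\alpha=e^{-1-t}$. In each group, select a bidder with the largest support. Give them independent values $\tilde x\sim\mathbb G_{\alpha A,A}$ and $\tilde y\sim\mathbb G_{B/e,B}$. All other bidders have value zero, and hence pay at most zero.

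The selected bidders' allocations satisfy $q_1+q_2\le1$ and $q_2\le b$. By Lemma 2, expected revenue is at most
$$\mathbb E\big[Aq_1\mathbb I_{\{\tilde x=A\}}+Bq_2\mathbb I_{\{\tilde y=B\}}\big]\le\alpha\kappa A+\frac{(1-\alpha)bB}e+\frac{\alpha(aA+bB)}e=\frac{bB}e+\alpha aA(1+t).$$
The expected benchmark is at least $a\mathbb E[\tilde x]+b\mathbb E[\tilde y]=\alpha aA(2+t)+2bB/e$. Hence $e\,\mathrm{REG}^\star\ge bB+aAe^{-t}$. Combining this with $e\,\mathrm{REG}^\star\ge A$ gives
$$\overline\ell\le\big(1+a(1-e^{-t})\big)\,e\,\mathrm{REG}^\star.$$
Finally, $a=\kappa/(\kappa+t)$, and maximizing over $t$ gives
$$4\kappa(1-e^{-t})-t\le4\kappa-1-\log(4\kappa)<0.61<\kappa.$$
Thus $a(1-e^{-t})\le1/4$, which proves (i).

*(ii)* We use the classical device of a randomly excluded residual claimant (Green and Laffont 1979). Choose a minority bidder uniformly at random. Independently, draw a unit price with density $1/s$ on $[1/e,1]$. At this price, offer the open share to all bidders in turn, and offer the reserved share to the other minority bidders in turn. If the reserved share is unsold, give it to the chosen bidder for free.

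Her bid does not affect this gift, and the minority always receives at least $a$. The mechanism therefore belongs to $\mathcal M$. If $x$ is the highest minority value and $y$ the highest value overall, it earns at least
$$a(1-1/I^{\min})(x-1/e)^++b(y-1/e)^+\ge ax+by-1/e-a/I^{\min}.\qquad\square$$

**Proof of Corollary 1.** *(i) and (iii).* The value $\mathrm{REG}^{\rm on}=R$ is homogeneous in $(A,B)$ and non-decreasing in $B$. Since $\mathrm{REG}^\star\ge A/e$, it suffices for (i) to maximize (3).

The first expression in (3) has logarithmic derivative
$$\frac{1-2a-a^2}{(1-a)(1+a)^2}.$$
Its maximum is therefore $\lambda^\star/e$, at $a=\sqrt2-1$, that is, at $\gamma=1/\sqrt2$. At this point $D<b$, so the first case applies.

Next, $dD/da=(1+k)e^{-k}\in(0,1)$, where $k=2/(1+a)$. Thus $D-b$ is increasing and $D+b$ is decreasing. The second case is therefore a final interval of values of $a$, on which $R$ decreases. The two expressions agree at its left endpoint. This proves (i), and Proposition 2(ii) then gives (iii).

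*(ii)* By (i), we may assume $B>A$. We claim that
$$D\le\frac Be\Big(2aA+\frac{bB}e\Big).\tag{8}$$
This is an equality if $B\ge eA$. Otherwise put $\xi=\tau/A$, so that $B/e=A\xi^{1+a}$ and $D=(1+a)A^2\xi^2$. Then (8) reads $(1+a)\xi^b\le2a+b\xi^{1+a}$. This is the weighted arithmetic–geometric mean inequality with weights $2a/(1+a)$ and $b/(1+a)$.

Here $\omega$ minimizes $D/(2w)+bw/2$ over $0<w\le B$. Taking $w=B\sqrt{2e-1}/e<B$ and using (8) gives
$$R\le\frac{aA+bB}{\sqrt{2e-1}}.$$
Proposition 2(i) completes the proof. $\square$

**Proof of Theorem 3.** For both lower bounds, give the last minority bidder value $x$, the last majority bidder value $y$, and everyone else value zero. Bidders with value zero pay at most zero.

*(i)* Let $q(x)$ be the total minority allocation, which does not depend on $y$. It differs from the last minority bidder's allocation by a constant, and adding a constant does not change $xq(x)-\int_0^xq$. The last bidder receives at most $\min\{q(x)/\gamma,1-q(x)\}$. The proof of Theorem 1 now applies unchanged, and Theorem 2 gives attainment.

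*(ii) A candidate.* Let $P(z,y)=1+a\log z+b\log y$. First suppose that $a\log(1/b)<1$. For $t\in[1,t_0]$, set
$$y=te^{1-t},\qquad z=be^{1-t},\qquad\hat p=P(z,y)=2+a\log b-t+b\log t.$$
As $t$ decreases from $t_0$ to $1$, $y$ increases from $y_0=t_0e^{1-t_0}$ to $1$. This defines continuous functions $z(y)\le by$ and $\hat p(y)$ on $[y_0,1]$, with $z(1)=b$. The function $\hat p$ increases from $0$ to $1+a\log b$. Extend it by zero below $y_0$.

Differentiation in $t$ shows that $by\,d\hat p=a\,dz+b\,dy$, since both sides equal $b(b-t)e^{1-t}dt$. Also $az(y_0)+by_0=R'$. Integrating gives
$$b\Big(y\hat p(y)-\int_0^y\hat p\Big)=az(y)+by-R'\qquad(y_0\le y\le1).\tag{9}$$

If instead $a\log(1/b)\ge1$, set $y_0=1$, $z(1)=e^{-1/a}\ge b$ and $\hat p\equiv0$. Then (9) and $\hat p(1)=P(z(1),1)$ still hold.

*Attainment.* Let $Q$ be continuous and non-decreasing with $Q(0)=0$. To *sell along $Q$* to a group means the following. A bidder who raises the group's highest bid from $v'$ (initially zero) to $v$ receives $Q(v)-Q(v')$ and pays $\int_{v'}^vs\,dQ(s)$. Other bidders receive and pay nothing. This is truthful by Lemma 1, and the group totals depend only on the highest bid.

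Sell to the majority along $b\hat p$. Let $y$ be the larger of $y_0$ and the highest majority bid. Give $a\hat p(y)$ to the first minority bidder for free, and sell to the minority along
$$Q(x)=a\log^+\frac x{z(y)}+b\log^+\frac xy.$$
The gift ensures (Eq). The total allocation is at most $\hat p(y)+Q(1)=1$. If $x$ is the highest minority value, (9) shows that revenue equals
$$az(y)+by-R'+a(x-z(y))^++b(x-y)^+\ge ax+b\max\{x,y\}-R'.$$
Hence the regret is at most $R'$.

*Lower bound.* Suppose that a mechanism has regret at most $R'-\varepsilon$, with $\varepsilon>0$. Let $bp(y)$ be the last majority bidder's allocation. For fixed $y$, the total minority allocation lies in $[ap(y),1-bp(y)]$, and only the last bidder's part varies with $x$.

Draw $\tilde x\sim\mathbb G_{z,1}$ with $0<z\le y$. By Lemma 2, the last bidder pays at most $z(1-p(y))$ in expectation. The expected benchmark is $az(1-\log z)+b(y-z\log y)$. Applying Lemma 1 to the majority bidder gives
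$$R'-\varepsilon\ge az+by+z\big(p(y)-P(z,y)\big)-b\Big(yp(y)-\int_0^yp\Big).$$
For $y\in[y_0,1]$, choose $z=z(y)$ and use (9). With $\Delta(y)=\int_0^y(p-\hat p)$, we obtain
$$\big(by-z(y)\big)\big(p(y)-\hat p(y)\big)\ge\varepsilon+b\Delta(y).\tag{10}$$

If $a\log(1/b)\ge1$, the left-hand side at $y=1$ is nonpositive and the right-hand side is positive, a contradiction.

Otherwise, $\Delta(y_0)\ge0$ and $by>z(y)$ on $[y_0,1)$. By (10), $\Delta$ is non-decreasing there for as long as $b\Delta>-\varepsilon$. Hence $\Delta(1)\ge0$. But $z(1)=b$, so (10) at $y=1$ gives $0\ge\varepsilon$, a contradiction. $\square$

**Proof of Theorem 4.** *(i)* Since $Z_i\le\max\{\tilde\psi_i,U_{i+1}\}$, backward induction gives $L_i\le U_i$. A minority bidder who meets the open-share threshold therefore also meets the reserved-share threshold. Feasibility follows as in Proposition 1.

By independence and backward induction, an unlocked open share at time $j$ yields expected virtual surplus $bU_j$. An entirely unsold item at time $i$ yields $L_i$. The mechanism thus earns $L:=L_1$. Both $U_i$ and $L_i$ are nonnegative and non-increasing in $i$.

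Let $V=U_{n+1}$. Each $Z_i$ is at least $\max\{\tilde\psi_i,a\tilde\psi_i+bV\}$, so
$$\max\{0,X,aX+bY\}\le L+\sum_{i\le n}(Z_i-L)^++b\sum_{j>n}(\tilde\psi_j-V)^+.$$
For $j>n$ we have $\mathbb E[(\tilde\psi_j-V)^+]\le U_j-U_{j+1}$. For $i<n$ we have $\mathbb E[(Z_i-L)^+]\le L_i-L_{i+1}$. Summing and using (4) gives
$$\mathrm{REV}^\star\le2L-L_n+\mathbb E[(Z_n-L)^+]+bV.\tag{11}$$

It remains to treat the last minority bidder. Write
$$Z_n=T+(\tilde\psi_n-V)^+,\qquad T=a\min\{\tilde\psi_n,V\}+bV\le V.$$
Put $d=\mathbb E[T^+]$ and $g=\mathbb E[(\tilde\psi_n-V)^+]$. Since $T=V\ge0$ whenever $\tilde\psi_n\ge V$, we have $L_n=d+g$.

Because $\mathbb E[\tilde\psi_n]=0$, we also have $L_n\ge\mathbb E[Z_n]=b(V+g)$. This has two consequences. First, $bV\le d+ag$. Second, $L\ge bV\ge bT$, so $(T-L)^+\le aT^+$ and $\mathbb E[(Z_n-L)^+]\le ad+g$. Substituting both into (11) yields
$$\mathrm{REV}^\star\le2L-(d+g)+(ad+g)+(d+ag)=2L+aL_n\le(2+a)L.$$

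*(ii)* Fix $\varepsilon\in(0,1)$. Consider independent, mean-zero virtual values with $\tilde\psi_1=0$ and
$$\tilde\psi_2=\begin{cases}1&\text{w.p. }b,\\-1/\gamma&\text{w.p. }a,\end{cases}\qquad\tilde\psi_3=\begin{cases}1&\text{w.p. }1-\varepsilon,\\1-1/\varepsilon&\text{w.p. }\varepsilon,\end{cases}\qquad\tilde\psi_4=\begin{cases}1/\varepsilon&\text{w.p. }\varepsilon,\\-1/(1-\varepsilon)&\text{w.p. }1-\varepsilon.\end{cases}$$
Here $X\ge0$ and $\mathbb E[X]=b$. The right-hand side of (4) is therefore at least $b+(1-\varepsilon)^2b(1+a)$, which tends to $b(2+a)$ as $\varepsilon\to0$.

For any sequential allocation, let $Q=q_1+q_2$ and $k=\min\{Q/\gamma,1-Q\}$, so that $q_3+q_4\le k$. We have $\tilde\psi_3\le1$ and $\mathbb E[\tilde\psi_4^+]=1$, and $k-q_3$ is independent of $\tilde\psi_4$. Hence
$$\mathbb E[\tilde\psi_3q_3+\tilde\psi_4q_4]\le\mathbb E[q_3]+\mathbb E[k-q_3]=\mathbb E[k].$$
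Independence also gives $\mathbb E[\tilde\psi_2q_1]=0$. The expected virtual surplus is thus at most $\mathbb E[\tilde\psi_2Q+k]$. The integrand is at most $1$ when $\tilde\psi_2=1$, and at most $0$ otherwise. The expectation is therefore at most $b$.

To meet Assumption 1, write $\tilde\psi_i=\phi_i(\tilde u_i)$, with independent uniform $\tilde u_i\in[0,1]$ and non-increasing $\phi_i$. Choose a continuously differentiable $\chi_i$ with strictly negative derivative, zero integral and $\|\chi_i-\phi_i\|_1\le\varepsilon$. Define
$$v_i(u)=\int_0^1\chi_i(us)\,ds.$$
This function has a continuous, strictly negative derivative, and $v_i(1)=0$. Thus $v_i(\tilde u_i)$ has a strictly positive density on $[0,\chi_i(0)]$. Its virtual value at quantile $u$ is $(uv_i(u))'=\chi_i(u)$, so it is regular.

Replacing every $\phi_i$ by $\chi_i$ changes (4), and the expected virtual surplus of any allocation rule, by at most $4\varepsilon$. The best sequential revenue is therefore at most the fraction
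$$\frac{b+4\varepsilon}{b+(1-\varepsilon)^2b(1+a)-4\varepsilon}$$
of $\mathrm{REV}^\star$ when $\varepsilon$ is small. This fraction tends to $1/(2+a)$ as $\varepsilon\to0$. $\square$
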